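# Bregman Stochastic Proximal Point Algorithms Can Be Exponentially Slower Than Bregman SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic proximal point algorithms are regarded as safe replacements for stochastic gradient descent (SGD). In a Bregman geometry, however, their known linear rates need either strongly convex components or a positive symmetry coefficient of the kernel, while Bregman SGD needs neither. We show that this gap is real. For the Shannon entropy, we give an interpolation problem with relative condition number 2 on which Bregman SGD halves the expected Bregman distance to the solution at each iteration. On the same problem, the Bregman stochastic proximal point algorithm (BSPPA) lowers that distance by at most $4k$ in $k$ iterations, whatever the stepsize rule. A matching upper bound determines the worst-case length of this slow phase. We also prove that the symmetry coefficient in the generic rate of Traoré and Ochs is sharp up to a constant, and that SAGA- and L-SVRG-type variance reduction do not restore a uniform rate. The main construction is an exact splitting of the relative entropy in elliptic coordinates.

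## 1. Introduction

We consider the finite-sum problem

$$\operatorname*{minimize}_{x}\; F(x)=\frac1n\sum_{i=1}^n f_i(x), \tag{1.1}$$

where each $f_i$ is convex and $L$-smooth relative to a kernel $h$, and $F$ is $\mu$-strongly convex relative to $h$ [3, 8]. A sampled function can be used in two ways. Bregman SGD takes an explicit step along its gradient. BSPPA [5] takes an implicit, or proximal, step.

**Stochastic proximal point algorithm.** In the Euclidean setting, the implicit step has strong theoretical support. Under interpolation, it converges linearly with arbitrarily large stepsizes [2, 9]. For convex losses, its stability index never exceeds that of SGD [11].

**Bregman algorithms.** Under interpolation, Bregman SGD contracts at the rate $1-\alpha\mu$ for every kernel and every small enough stepsize $\alpha$ [6]. Traoré and Ochs [13] analyze BSPPA and its variance-reduced variants by comparing each implicit step with a virtual explicit one. Their Theorem 5.4 requires every $f_i$ to be relatively strongly convex. Their Theorem 4.7 requires this only of $F$, but it multiplies $\mu$ by the symmetry coefficient $\gamma_h$. This coefficient vanishes for the entropy, and it does not appear in the explicit rates of [6]. We ask the following question, which we have not seen raised:

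*Is the factor $\gamma_h$ an artifact of the proof, or can making a stochastic Bregman step implicit destroy its linear rate?*

**Contributions.** Let $\kappa=L/\mu$, let $x_*$ be the solution, and let $V_0=D_h(x_*,x_0)$.

1. For the entropy, we construct problems on which BSPPA needs $\Omega(\kappa V_0)$ iterations to reach Bregman distance 1, while Bregman SGD needs $O(\kappa\log V_0)$. One problem defeats all stepsize rules, including those that know the problem and the sampled index (Theorem 5.2).
2. We prove a matching upper bound for the entropy (Theorem 4.4), and a linear rate for every kernel with $\gamma_h>0$ (Theorem 4.3). Neither needs a gain function or an upper bound on the stepsizes.
3. The factor $\gamma_h$ in [13, Theorem 4.7] is optimal up to an absolute constant (Theorem 5.4).
4. The variance-reduced algorithms BSAPA and BLSVRP of [13] can stall in expectation for arbitrarily long, on problems where their explicit versions converge at a fixed linear rate (Theorem 5.5).

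Random Bregman projections, the formal limit of infinite stepsizes, have distinct global and local linear rates in the analysis of Kostic and Salzo [7]. A long initial phase is also familiar from Sinkhorn's algorithm with small regularization [10]. Here such a phase occurs under global relative strong convexity and for all stepsizes, and the explicit method avoids it.

## 2. Preliminaries

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$, and $\mathsf E_k$ for the conditional expectation given $\mathfrak F_k$, where $(\mathfrak F_k)$ is a filtration. The letter $C$ denotes absolute constants that may change from line to line. We set

$$\ell(a,b)=a\log(a/b)-a+b,\qquad \Phi(t)=t-1+e^{-t},\qquad c=\log 2 .$$

### 2.2 Bregman distance

A *kernel* is a Legendre function $h$ with domain $\mathcal C\subset\mathbb R^d$ that is $C^2$ on $\operatorname{int}\mathcal C$ and whose conjugate is finite everywhere. For a differentiable $f$, let $D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. The symmetry coefficient [3] is

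$$\gamma_h=\inf\{D_h(x,y)/D_h(y,x):\ x\ne y \text{ in }\operatorname{int}\mathcal C\}\in[0,1].$$

The *entropy* is the kernel $h(x)=\sum_j x_j\log x_j$ on $\mathbb R^d_+$. Its Bregman distance is $\sum_j\ell(x_j,y_j)$.

## 3. Problem setting

**Assumptions 3.1.** The following hold throughout.

- **(A.i)** Each $f_i$ is proper, convex and lower semicontinuous. On $\operatorname{int}\mathcal C$, it is differentiable and $D_{f_i}\le LD_h$.
- **(A.ii)** $D_F\ge\mu D_h$ on $\operatorname{int}\mathcal C$, with $\mu>0$.
- **(A.iii)** There is $x_*\in\operatorname{int}\mathcal C$ with $\nabla f_i(x_*)=0$ for all $i$.

We normalize $f_i(x_*)=0$, so that $f_i\ge0$. The interpolation assumption (A.iii) ensures that our lower bounds are not caused by noise at the solution. We measure progress by

$$V(x)=D_h(x_*,x),\qquad V_k=V(x_k),\qquad T_\varepsilon=\inf\{k: V_k\le\varepsilon\}.$$

## 4. Implicit and explicit algorithms with generic variance reduction

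**Algorithm 4.1** ([13]). Let $x_0\in\operatorname{int}\mathcal C$. For $k=0,1,\dots$, draw $i_k$ uniformly from $[n]$, independently of $\mathfrak F_k$, and set

$$x_{k+1}=\operatorname*{argmin}_x\Big\{f_{i_k}(x)-\langle e_k,x\rangle+\tfrac1{\alpha_k}D_h(x,x_k)\Big\}.$$

Here $i_k$, $e_k$ and $\alpha_k>0$ are $\mathfrak F_{k+1}$-measurable. We call any such sequence $(\alpha_k)$ a *stepsize rule*. It may depend on the problem, on the past, on $i_k$ and on additional randomness.

Since $h$ is Legendre and supercoercive, $x_{k+1}$ is the unique solution in $\operatorname{int}\mathcal C$ of

$$\nabla h(x_{k+1})=\nabla h(x_k)-\alpha_k\big(\nabla f_{i_k}(x_{k+1})-e_k\big). \tag{4.1}$$

The *explicit version* replaces $\nabla f_{i_k}(x_{k+1})$ by $\nabla f_{i_k}(x_k)$. When $e_k=0$, the two algorithms are BSPPA and Bregman SGD.

### 4.1 Convergence analysis

Our benchmark is the following result, stated in [6, Theorem 1] for $\alpha\le 1/(2L)$. All proofs are in Appendix A.

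**Proposition 4.2 (Bregman SGD).** *With a constant stepsize $\alpha\le1/L$, Bregman SGD satisfies $\mathsf E V_k\le(1-\alpha\mu)^kV_0$.*

In the next two theorems, $(x_k)$ is generated by BSPPA with a stepsize rule such that $\alpha_k\ge\underline\alpha>0$, and $\bar L=\max\{L,1/\underline\alpha\}$.

**Theorem 4.3 (any kernel).** *For all $k$,*

$$\mathsf EV_k\le\Big(1-\frac{\gamma_h^2\,\mu}{3\bar L}\Big)^kV_0 .$$

**Theorem 4.4 (entropy).** *Let $h$ be the entropy, and let $\nu$ be the smallest coordinate of $x_*$. Then*

$$\mathsf E_kV_{k+1}\le V_k-\frac{\mu}{107\bar L}\min\{V_k,\nu\}.$$

*Consequently, for $0<\varepsilon\le\nu$,*

$$\mathsf ET_\varepsilon\le\frac{107\bar L}{\mu}\Big(1+\frac{V_0}{\nu}+\log\frac\nu\varepsilon\Big).$$

The last bound is linear in $V_0$, whereas Proposition 4.2 gives a logarithm. We now show that this cannot be avoided.

## 5. Lower bounds for specific algorithms

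### 5.1 BSPPA with the entropy

Define two convex functions on the plane by

$$\begin{aligned}\phi_+(u,v)&=\sup_{\lambda>1}\{u\log(\lambda-1)+v\log(\lambda/2)-\lambda+2\},\\ \phi_-(u,v)&=\sup_{0<\lambda<1}\{u\log(2-2\lambda)+v\log(2\lambda)-\lambda+\tfrac12\}.\end{aligned}$$

**Lemma 5.1 (splitting of the relative entropy).** *For $u,v>0$, the suprema are attained at the roots $\lambda_+>1>\lambda_->0$ of $\lambda^2-(1+u+v)\lambda+v$. The functions $\phi_\pm$ are smooth on $\mathbb R^2_{++}$, they vanish together with their gradients at $(\frac12,1)$, and*

$$\phi_+(u,v)+\phi_-(u,v)=\ell(u,\tfrac12)+\ell(v,1). \tag{5.1}$$

The roots are Jacobi's elliptic coordinates of $(\sqrt u,\sqrt v)$. The functions $\phi_\pm$ can also be viewed as right Bregman envelopes of the indicators of two lines. Envelopes of this type are used for oracle lower bounds in [1].

**Problem $\mathsf P(R,m,\kappa)$.** Let $R\ge5$, let $m\ge1$ be an integer, and let $\kappa\ge2$ be an even integer. The kernel is the entropy in the variable $x=(u,v_1,\dots,v_m)$. There are $n=\kappa m$ components: the $2m$ functions

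$$f_{j,\pm}(x)=\phi_\pm(u,v_j)+\sum_{l\ne j}\ell(v_l,1),\qquad j\in[m],$$

and $n-2m$ zero functions. We set

$$x_*=(\tfrac12,1,\dots,1),\qquad x_0=(\tfrac12e^{-R},1,\dots,1).$$

Thus $V_0=\Phi(R)/2$, which lies between $(R-1)/2$ and $R/2$. By (5.1), the function $D_h(x,x_*)-f_{j,\pm}(x)=\phi_\mp(u,v_j)$ is convex, and

$$F(x)=\frac1\kappa D_h(x,x_*)+\frac{m-1}{\kappa m}\sum_l\ell(v_l,1).$$

Hence Assumptions 3.1 hold with $L=1$ and $\mu=1/\kappa$.

**Theorem 5.2.** *Run BSPPA on $\mathsf P(R,m,\kappa)$.*

*(i) If $m\ge R$, then for every stepsize rule and every $k$,*

$$\mathsf EV_k\ge V_0-\frac{8k}{\kappa},\qquad \mathsf ET_1\ge\frac{\kappa(V_0-1)}{16}.$$

*Moreover, $F(x)-F(x_*)\ge\mu/4$ for every convex combination $x$ of the iterates $x_k$ with $k<T_1$.*

*(ii) If $m=1$, $\kappa=2$ and $\alpha_k\ge\underline\alpha>1$, then for every sequence of indices,*

$$V_k\ge V_0-\frac{3\underline\alpha}{2(\underline\alpha-1)}\,k .$$

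On the same problems, Bregman SGD with stepsize 1 satisfies $\mathsf P(T_1>k)\le e^{-k/\kappa}V_0$, and so $\mathsf ET_1\le1+\kappa(1+\log V_0)$. Theorems 4.4 and 5.2 together show that, for the entropy with $\nu=\frac12$ and stepsizes at least $1/L$, the worst case of $\mathsf ET_1$ for BSPPA is $\Theta(\kappa V_0)$. By (ii), two functions of two variables already defeat every constant stepsize above $1/L$.

**Remark 5.3 (mechanism).** When $u$ is tiny, the derivatives $\partial_u\phi_\pm$ add up to the very negative number $\log 2u$. Almost all of it belongs to $\phi_+$ if $v<1$, and to $\phi_-$ if $v>1$. A step on $\phi_+$ pushes $v$ toward 2. The implicit step therefore reads $\partial_u\phi_+$ only after the large derivative has passed to $\phi_-$. The explicit step reads it at a point independent of the sample, and receives half of it on average.

Using many coordinates $v_j$ keeps most of them near the threshold 1, so that small steps cross it too. This use of high dimension recalls the overfitting examples of [12].

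### 5.2 BSPPA with a positive symmetry coefficient

Let $z_{k+1}$ be the virtual explicit iterate, defined by $\nabla h(z_{k+1})=\nabla h(x_k)-\alpha\nabla f_{i_k}(x_k)$. For $e_k=0$, Theorem 4.7 of [13] contains the following statement. If

$$\mathsf E_kD_h(x_k,z_{k+1})\le A\alpha^2\big(F(x_k)-F(x_*)\big)\quad\text{for all }k \tag{5.2}$$

and $\alpha<1/A$, then $\mathsf EV_k\le(1-\alpha\gamma_h\mu(1-\alpha A))^kV_0$.

**Theorem 5.4.** *There is an absolute constant $C_0$ with the following property. For every $R\ge5$ and every even $\kappa\ge2$, there exist a separable kernel of full domain with $1/(C_0R)\le\gamma_h\le2/R$, a problem with $L=1$ and $\mu=1/\kappa$, and a starting point such that:*

*(i) BSPPA with any constant stepsize $\alpha\le1$ satisfies (5.2) with $A=3$;*

*(ii) BSPPA with any stepsize rule satisfies $\mathsf EV_k\ge(1-C_0\gamma_h\mu k)V_0$ for all $k$.*

For $\alpha=1/6$, we obtain

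$$1-C_0\gamma_h\mu k\ \le\ \frac{\mathsf EV_k}{V_0}\ \le\ \Big(1-\frac{\gamma_h\mu}{12}\Big)^k .$$

Halving the expected distance thus takes $\Theta(\kappa/\gamma_h)$ iterations, against $O(\kappa)$ for Bregman SGD.

### 5.3 BSAPA and BLSVRP

These algorithms [13] keep anchors $a_i^k$, with $a_i^0=x_0$, and use

$$e_k=\nabla f_{i_k}(a_{i_k}^k)-\frac1n\sum_{i}\nabla f_i(a_i^k).$$

BSAPA moves only the anchor of $i_k$ to $x_k$; for it we set $p=1/n$. BLSVRP moves all anchors to $x_k$ when an independent coin with success probability $p$ succeeds. Their explicit versions are Bregman SAGA and Bregman L-SVRG. For BSPPA we set $p=1$.

**Theorem 5.5.** *Let $h(u,w)=1-\sqrt{1-u^2}+w^2/2$ on $[-1,1]\times\mathbb R$. Fix one of BSPPA, BSAPA and BLSVRP, an even $n$, a constant stepsize $\alpha>0$, a horizon $K$ and $\varepsilon\in(0,1)$. There exist a problem with $L=1$ and $\mu=\frac12$ and a starting point such that*

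$$\mathsf EV_k\ge(1-\varepsilon)V_0\qquad\text{for all }k\le K.$$

*If $\alpha\le1/12$, then the explicit version, with the same data, satisfies*

$$\mathsf EV_k\le\frac3p\Big(1-\frac{\min\{\alpha,p\}}4\Big)^kV_0\qquad\text{for all }k.$$

In particular, none of the three implicit algorithms admits a bound $\mathsf EV_k\le\rho_kV_0$ with $\rho_k<1$ depending only on $k,n,p,\alpha,L,\mu$ and this kernel.

## 6. Conclusion

In a Bregman geometry, replacing a stochastic gradient step by a proximal step can increase the number of iterations exponentially, and no stepsize rule prevents it. The loss occurs far from the solution, where the Bregman distance is very asymmetric. For BSPPA there is a simple safeguard: by Lemma A.1, inserting an explicit step of size $1/L$ before each proximal step restores the rate $1-1/\kappa$.

Two questions remain open. Without (5.2), our bounds place the worst-case halving time for general kernels between $\kappa/\gamma_h$ and $\kappa/\gamma_h^2$, up to constants. Also, Theorem 5.5 is a statement in expectation, on a problem that depends on $\alpha$ and $K$. It does not give the sharp dependence of BSAPA and BLSVRP on $\gamma_h$.

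## Appendix A. Proofs

### A.1 Fundamental results

**Lemma A.1.** *Let $f=f_i$. Let $x^+$ and $z$ be the implicit and explicit steps on $f$ from $x$, with stepsize $\alpha$ and $e_k=0$. Then*

$$V(x)-V(x^+)\ge D_h(x^+,x)+\alpha f(x^+)\ge0. \tag{A.1}$$

*If $\alpha\le1/L$, then*

$$V(x)-V(z)\ge\alpha D_f(x_*,x)\ge0. \tag{A.2}$$

**Proof.** If $\nabla h(y)=\nabla h(x)-\alpha g$, the three points identity [4] gives

$$V(x)-V(y)=D_h(y,x)+\alpha\langle g,y-x_*\rangle .$$

For (A.1), use $\langle\nabla f(x^+),x^+-x_*\rangle\ge f(x^+)$. For (A.2), write $\langle\nabla f(x),z-x_*\rangle=f(z)-D_f(z,x)+D_f(x_*,x)$, and use $f\ge0$ and (A.i). ∎

**Proof of Lemma 5.1.** Each expression being maximized is strictly concave in $\lambda$, with derivative $u/(\lambda-1)+v/\lambda-1$. This derivative vanishes exactly at the roots of the quadratic. The quadratic equals $v>0$ at 0 and $-u<0$ at 1, so it has one simple root in each of the two intervals. Moreover,

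$$\lambda_++\lambda_-=1+u+v,\qquad\lambda_+\lambda_-=v,\qquad(\lambda_+-1)(1-\lambda_-)=u. \tag{A.3}$$

The roots are smooth in $(u,v)$, and stationarity in $\lambda$ gives

$$\nabla\phi_+=\big(\log(\lambda_+-1),\log(\lambda_+/2)\big),\qquad\nabla\phi_-=\big(\log(2-2\lambda_-),\log(2\lambda_-)\big). \tag{A.4}$$

At $(\frac12,1)$ the roots are $2$ and $\frac12$, so the values and gradients vanish. Finally, (A.3) gives $\phi_++\phi_-=u\log2u+v\log v-u-v+\frac32$, which is (5.1). ∎

### A.2 Technical lemmas

**Lemma A.2.** *For $a,b>0$,*

$$\frac{3(a-b)^2}{2(a+2b)}\le\ell(a,b)\le\frac{(a-b)^2}{b}.$$

**Proof.** These classical bounds follow from $\ell(a,b)=(a-b)^2\int_0^1\frac{1-s}{(1-s)b+sa}\,ds$. For the first, apply Jensen's inequality with the density $2(1-s)$. For the second, drop $sa$ from the denominator. ∎

On $\mathsf P(R,m,\kappa)$ we use the coordinates $Y=-\log 2u$ and $s_j=\log v_j$. In these coordinates,

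$$V=\tfrac12\Phi(Y)+\sum_j\Phi(-s_j). \tag{A.5}$$

**Lemma A.3.** *Let $Y\ge0$ and $\|s\|_1\le c$. Let $(Y',s')$ be the result of a BSPPA step on $f_{j,\sigma}$, $\sigma=\pm$, with any stepsize $\alpha>0$. Put $\rho=|s_j|/c$. Then*

$$\|s'\|_1\le c,\qquad Y'\ge-\log3,\qquad Y-Y'\le6+2\rho Y.$$

*If $\alpha>\rho$, then also $Y-Y'\le3\alpha/(\alpha-\rho)$.*

**Proof.** Let $A_+(t)=e^t-1$ and $A_-(t)=2-2e^{-t}$. Both functions are increasing and equal 1 at $t=c$. With the roots taken at the new point $(u',v_j')$, put

$$t=|\log\lambda_\sigma|>0,\qquad \bar t=|\log\lambda_{-\sigma}|>0.$$

By (A.3),

$$\sigma s_j'=t-\bar t,\qquad e^{-Y'}=A_\sigma(t)A_{-\sigma}(\bar t). \tag{A.6}$$

By (A.4), equation (4.1) reads

$$Y'=Y+\alpha\log A_\sigma(t),\qquad\sigma s_j'+\alpha(t-c)=\sigma s_j,\qquad s_l'=\frac{s_l}{1+\alpha}\quad(l\ne j). \tag{A.7}$$

Combining (A.6) and (A.7) gives

$$(1+\alpha)t=\alpha c+\bar t+\sigma s_j,\qquad(1+\alpha)\sigma s_j'=\sigma s_j+\alpha(c-\bar t). \tag{A.8}$$

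Suppose that $\bar t>2c$. Then $t>c$ by (A.8). Hence $Y'>Y\ge0$ by (A.7), while $Y'<0$ by (A.6), a contradiction. So $0<\bar t\le2c$. It follows that $A_{-\sigma}(\bar t)\le3$ and that

$$(1+\alpha)\|s'\|_1\le\|s\|_1+\alpha c\le(1+\alpha)c .$$

If $t\ge c$, then $Y'\ge Y$ and the remaining claims hold. Assume $t<c$. Then $Y'<Y$, and $e^{-Y'}\le3$ by (A.6). On $(0,c]$,

$$\frac{tA_+'(t)}{A_+(t)}=\frac t{1-e^{-t}}\le2c<\frac32,\qquad\frac{tA_-'(t)}{A_-(t)}=\frac t{e^t-1}\le1 .$$

Therefore $-\log A_\sigma(t)\le\frac32\log(c/t)\le\frac32(c/t-1)$.

If $\alpha>\rho$, then (A.8) gives $(1+\alpha)t\ge(\alpha-\rho)c$, so $c/t-1\le2/(\alpha-\rho)$. Hence $Y-Y'\le3\alpha/(\alpha-\rho)$, which is at most 6 when $\alpha\ge2\rho$.

If $\alpha<2\rho$, then (A.6) and (A.7) give

$$Y-Y'=\alpha\big(Y'+\log A_{-\sigma}(\bar t)\big)\le2\rho(Y+\log3)\le2\rho Y+6 .\qquad∎$$

### A.3 Proofs of Section 4

**Proof of Proposition 4.2.** Average (A.2) over $i$ and use (A.ii). ∎

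In the next two proofs, $x=x_k$, $x^+=x_{k+1}$, $f=f_{i_k}$, $\alpha=\alpha_k$ and $\Delta=V_k-V_{k+1}$.

**Proof of Theorem 4.3.** By (4.1), $\alpha\langle\nabla f(x^+),x-x^+\rangle=D_h(x^+,x)+D_h(x,x^+)$. Relative smoothness at $x^+$ then gives

$$\alpha f(x)\le\alpha f(x^+)+D_h(x^+,x)+(1+\alpha L)D_h(x,x^+).$$

Multiplying by $\gamma_h/\alpha$ and using (A.1), we get $\gamma_hf(x)\le(2/\alpha+L)\Delta\le3\bar L\Delta$. To conclude, note that $\mathsf E_kf(x)=F(x)\ge\mu D_h(x,x_*)\ge\mu\gamma_hV_k$. ∎

**Proof of Theorem 4.4.** Subscripts $j$ denote coordinates. Put $M=\max\{1,\max_jx_j/x_{*j}\}$ and $t=1/(3M)$, and define

$$z=(1-t)x_*+tx,\qquad z^+=(1-t)x_*+tx^+,\qquad z'=2z^+-z .$$

Both $t$ and $z$ are $\mathfrak F_k$-measurable. Since $(1-t)x_{*j}\ge2tx_j$, we have $z'\in\mathbb R^d_{++}$ and $z_j^+\ge t(x_j^++2x_j)$. By (A.i) and Lemma A.2,

$$\begin{aligned}f(z)+f(z')-2f(z^+)&=D_f(z,z^+)+D_f(z',z^+)\\&\le2L\sum_j\frac{t^2(x_j-x_j^+)^2}{z_j^+}\le\frac43Lt\,D_h(x^+,x).\end{aligned}$$

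We have $f(z')\ge0$, and $f(z^+)\le tf(x^+)$ by convexity. So (A.1) yields $f(z)\le2t\bar L\Delta$.

Let $\chi=\sum_j(x_j-x_{*j})^2/x_{*j}$. Since $z_j\le\frac43x_{*j}$, Lemma A.2 gives $F(z)\ge\mu D_h(z,x_*)\ge\frac9{20}\mu t^2\chi$. Therefore

$$\mathsf E_k\Delta\ge\frac{3\mu}{40\bar L}\cdot\frac\chi M .$$

There are three cases.

- If $M>2$, then $\chi/M\ge\nu(M-1)^2/M\ge\nu/2$.
- If $M\le2$ and $x_j<x_{*j}/2$ for some $j$, then $\chi/M\ge\nu/8$.
- Otherwise Lemma A.2 gives $V_k\le2\chi$, so $\chi/M\ge V_k/4$.

This proves the first claim, since $320/3<107$.

Next, let $\Psi(v)=\int_0^v ds/\min\{\max\{s,\varepsilon\},\nu\}$. This function is increasing and concave. Hence $\Psi(V_k)$ never increases, and on $\{T_\varepsilon>k\}$ its conditional expected decrease is at least $\mu/(107\bar L)$. Summing over $k$ gives

$$\frac{\mu}{107\bar L}\,\mathsf ET_\varepsilon\le\Psi(V_0)\le1+\log\frac\nu\varepsilon+\frac{V_0}\nu .\qquad∎$$

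### A.4 Proofs of Section 5

**Proof of Theorem 5.2.** By (A.1) and (A.5), $\Phi(Y_k)\le2V_k\le\Phi(R)$, so $Y_k\le R$ for all $k$. Let $G_k$ be the event that $Y_0,\dots,Y_k\ge0$, and let $Z_k=Y_k\mathbf 1_{G_k}\in[0,R]$. The function $\Phi$ is nonnegative, vanishes at 0 and is 1-Lipschitz on $[0,\infty)$. Hence

$$V_k\ge\tfrac12\Phi(Z_k)\ge V_0-\tfrac12(R-Z_k). \tag{A.9}$$

Initially $s=0$, and a zero component does not move the iterate. By induction, Lemma A.3 applies at step $k$ on $G_k$. On that event $Z_{k+1}\ge Y_{k+1}$, and outside it $Z_k=Z_{k+1}=0$.

(i) Since $\sum_j|s_j|/c\le1$ on $G_k$ and $R\le m$,

$$\mathsf E_k[Z_k-Z_{k+1}]\le\frac{2(6m+2R)}{\kappa m}\le\frac{16}\kappa .$$

With (A.9), this gives the bound on $\mathsf EV_k$. Markov's inequality for $V_0-V_k\ge0$ then gives

$$\mathsf P(T_1\le k)\le\frac{8k}{\kappa(V_0-1)} .$$

Summing $\mathsf P(T_1>k)$ over $k$ gives the bound on $\mathsf ET_1$.

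Let $\tau=\inf\{k:Y_k<2\}$. If $\tau<\infty$, Lemma A.3 gives $-\log3\le Y_\tau<2$ and $\|s\|_1\le c$ at time $\tau$. Maximizing the convex function (A.5) over this set, we get

$$V_\tau\le\tfrac12\Phi(2)+\Phi(-c)<1. \tag{A.10}$$

Hence $T_1\le\tau$. Every convex combination of iterates before $T_1$ therefore has $u\le e^{-2}/2$. At such a point, $F\ge\mu\,\ell(u,\frac12)\ge\frac\mu2(1-3e^{-2})>\mu/4$.

(ii) Lemma A.3 gives $Z_k-Z_{k+1}\le3\underline\alpha/(\underline\alpha-1)$ at every step. Apply (A.9). ∎

**Proof of Theorem 5.4.** Start from $\mathsf P(R,m,\kappa)$ with $m=\lceil R\rceil$. We modify it outside a box that the algorithm never leaves. Let

$$\delta_1=e^{-R}/2,\qquad \delta_2=1/36,\qquad I_b=[\delta_b,5]\ \ (b=1,2),\qquad Q=I_1\times I_2^m .$$

*Step 1: the iterates stay in $Q$.* We have $u\ge\delta_1$ at all times, since $Y_k\le R$. Before time $\tau$, we have $u\le\frac12$ and $v_j\in[\frac12,2]$. From time $\tau$ on, $V_k<1$ by (A.10). Each of $\ell(\frac12,4)$, $\ell(1,4)$ and $\ell(1,\frac18)$ exceeds 1. So, for every stepsize rule,

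$$x_k\in[\delta_1,4]\times[\tfrac18,4]^m .$$

On this set, (A.3) gives $\lambda_+<9$ and $\lambda_->1/72$. By (A.4), all partial derivatives of all components are at most $\log 8<3$ there.

Let $\hat z$ be the explicit step of size 1 from $x_k$ on $f_{j,\pm}$. Its coordinates $(u,v_j)$ are $(1-\lambda_-,2\lambda_-)$ or $((\lambda_+-1)/2,\lambda_+/2)$, and its other coordinates equal 1. For $\alpha\le1$, the point $z_{k+1}$ lies coordinatewise between $x_k$ and $\hat z$. Its first coordinate is at least $\delta_1$, because $V(z_{k+1})\le V_0$ by (A.2). Thus $z_{k+1}\in Q$.

*Step 2: condition (5.2).* Let $x=x_k$, $f=f_{i_k}$ and $g=\nabla f(x)$. The ratio $\Phi(t)/t^2=\int_0^1(1-s)e^{-st}ds$ is decreasing. It equals $\frac12$ at 0 and exceeds $\frac16$ at 3. Hence $\Phi(\alpha t)\le3\alpha^2\Phi(t)$ for $t\le3$ and $0<\alpha\le1$, and

$$D_h(x,z_{k+1})=\sum_jx_j\Phi(\alpha g_j)\le3\alpha^2D_h(x,\hat z).$$

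Moreover,

$$0\le f(\hat z)\le f(x)+\langle g,\hat z-x\rangle+D_h(\hat z,x)=f(x)-D_h(x,\hat z).$$

Averaging over $i_k$ gives (5.2) with $A=3$.

*Step 3: the new problem.* Let $\pi_b(s)=1+1/(|s|+\delta_b)$. Choose smooth maps $\psi_b:\mathbb R\to[\delta_b/2,6]$ that equal the identity on $I_b$, have zero derivative outside $[\delta_b/2,6]$, and satisfy

$$0\le\psi_b'\le1,\qquad|\psi_b''|\le C\pi_b,\qquad\int|\psi_b''|\le2 .$$

Such maps are obtained by integrating a cutoff function with rescaled monotone transitions on $[\delta_b/2,\delta_b]$ and $[5,6]$.

On $[\delta_1/2,6]\times[\delta_2/2,6]$, (A.3) gives

$$u\le\lambda_+-1\le12,\qquad 1-\lambda_-\ge u/12,\qquad \lambda_-\ge1/936 .$$

So all partial derivatives of $\phi_\pm$ are at most $2R$ in absolute value there. Define $\zeta_b$ by $\zeta_b=0$ on $I_b$ and $\zeta_b''=2R|\psi_b''|+(1-\psi_b'^2)\pi_b$, and set

$$\tilde\phi_\pm(u,v)=\phi_\pm(\psi_1(u),\psi_2(v))+\zeta_1(u)+\zeta_2(v).$$

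With $J=\operatorname{diag}(\psi_1',\psi_2')$, we have

$$\nabla^2\tilde\phi_\pm=J\,\nabla^2\phi_\pm\,J+\operatorname{diag}\big(\psi_1''\partial_u\phi_\pm+\zeta_1'',\ \psi_2''\partial_v\phi_\pm+\zeta_2''\big)\succeq0 .$$

By (5.1), $\tilde\phi_++\tilde\phi_-=\omega_1(u)+\omega_2(v)$, where $\omega_1=\ell(\psi_1,\frac12)+2\zeta_1$ and $\omega_2=\ell(\psi_2,1)+2\zeta_2$. Adding the two Hessians gives

$$0\le\omega_b''-\frac{\psi_b'^2}{\psi_b}-2(1-\psi_b'^2)\pi_b\le8R|\psi_b''| .$$

On $[\delta_b/2,6]$, the functions $1/\psi_b$ and $\pi_b$ agree up to absolute constant factors. Hence, on $\mathbb R$,

$$\pi_b/C\le\omega_b''\le C\pi_b+8R|\psi_b''|. \tag{A.11}$$

Take the kernel $\tilde h=\omega_1(u)+\sum_l\omega_2(v_l)$, which is $C^2$ and strongly convex on $\mathbb R^{m+1}$. Replace $f_{j,\pm}$ by $\tilde\phi_\pm(u,v_j)+\sum_{l\ne j}\omega_2(v_l)$. As in Section 5.1, Assumptions 3.1 hold with $L=1$ and $\mu=1/\kappa$.

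On $Q$, the new and old components have the same values and gradients, and $\tilde h$ differs from the entropy by an affine function. By Step 1 and uniqueness in (4.1), the iterates, the virtual iterates and their Bregman distances are unchanged. So (5.2) and the bound $\mathsf EV_k\ge V_0-8\mu k$ remain valid.

*Step 4: the symmetry coefficient.* Consider an interval $[s_1,s_2]$ of length $r$, and let $N=\max\{|s_1|,|s_2|\}+\delta_b$. By (A.11), both $D_{\omega_b}(s_1,s_2)$ and $D_{\omega_b}(s_2,s_1)$ are at least $r^2(1+1/N)/C$. Their sum is $r\int_{s_1}^{s_2}\omega_b''$. We claim that

$$\int_{s_1}^{s_2}\omega_b''\le CR\,r(1+1/N).$$

If $r\le N/2$, this follows from $\omega_b''\le CR\pi_b$ and from $\pi_b\le2(1+1/N)$ on the interval. If $r>N/2$, use $\int_{s_1}^{s_2}\pi_b\le2r+2\log(1+1/\delta_b)$. The integral of $\omega_b''$ is then at most $C(r+R)$, and the claim follows because $r/N>\frac12$.

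Each $\omega_b$ therefore has symmetry coefficient at least $1/(CR)$, and so does the separable sum $\tilde h$. Conversely,

$$\gamma_{\tilde h}\le\frac{D_{\tilde h}(x_0,x_*)}{V_0}\le\frac1{R-1}\le\frac2R .$$

Finally, $8/V_0\le20/R\le C\gamma_{\tilde h}$, which proves (ii). ∎

**Proof of Theorem 5.5.** Let $\omega(u)=1-\sqrt{1-u^2}$. Then $0\le\omega\le1$, $\omega'^2\le\omega''$ and $\omega^*(y)=\sqrt{1+y^2}-1$. Choose signs $\sigma_i=\pm1$ with $\sum_i\sigma_i=0$. The components will be

$$f_i(u,w)=\theta_i(w)\,\omega(u)+\frac\beta2w^2+\sigma_i\xi(w),\qquad\theta_i=\frac{1+\sigma_i\sin\vartheta}2,$$

where $\beta\in[\frac12,\frac23]$, and $\xi,\vartheta$ are smooth functions that vanish near 0 and satisfy

$$|\xi''|\le\tfrac19,\qquad \vartheta'^2\le\tfrac19,\qquad |\vartheta''|\le\tfrac19. \tag{A.12}$$

*Step 1: the assumptions.* We have $\theta_i'^2\le\theta_i\vartheta'^2$ and $|\theta_i''|\le\frac19$. Thus, for any $\beta\ge\frac13$,

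$$\partial_{ww}f_i\ge\tfrac19,\qquad(\partial_{uw}f_i)^2=\theta_i'^2\omega'^2\le\tfrac19\,\partial_{uu}f_i ,$$

so $f_i$ is convex. The function $h-f_i$ has the same form, with $1-\beta$ and $-\sigma_i$, so it is convex too. Also $F=\omega/2+\beta w^2/2$. Hence Assumptions 3.1 hold with $L=1$, $\mu=\frac12$ and $x_*=0$. Writing $y=\omega'(u)$, we have $V=\omega^*(y)+w^2/2$.

*Step 2: a scalar iteration that reveals the time.* There are finitely many histories of indices and coins up to time $K$. In each of them, $a_i^k=x_{l(i,k)}$ for some $l(i,k)\le\max\{k-1,0\}$. Run the chosen algorithm on $\mathbb R$, with kernel $w^2/2$ and all components equal to $\beta w^2/2$, from $\bar w_0=1$:

$$(1+\alpha\beta)\bar w_{k+1}=\bar w_k+\alpha\beta\Big(\bar w_{l(i_k,k)}-\frac1n\sum_i\bar w_{l(i,k)}\Big).$$

Here and in the next recursion, the last bracket is omitted for BSPPA. It vanishes here for $k=0$. By induction, $\bar w_k$ is a nonzero rational function of $\beta$ with a pole of order exactly $k$ at $-1/\alpha$.

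Let $W_k$ be the set of values of $\bar w_k$ over all histories. For all but finitely many $\beta\in[\frac12,\frac23]$, the sets $W_0,\dots,W_K$ are therefore pairwise disjoint and avoid 0. Fix such a $\beta$.

*Step 3: a perturbation that reveals the last sign.* For $N>0$, choose a smooth compactly supported $\xi_0$ that vanishes near 0 and satisfies $\xi_0'=N^k$ near $W_k$, for each $k\le K$. Replace the scalar components by $\beta w^2/2+\eta\sigma_i\xi_0(w)$. For small $\eta>0$, the scalar iterates are exactly $\bar w_k+\eta d_k$, where $d_0=0$ and

$$(1+\alpha\beta)d_{k+1}=d_k-\alpha\sigma_{i_k}N^{k+1}+\alpha\Big(b_{i_k}^k-\frac1n\sum_ib_i^k\Big),\qquad b_i^k=\beta d_{l(i,k)}+\sigma_iN^{l(i,k)} .$$

By induction, $d_{k+1}$ is a polynomial in $N$ with leading term $-\alpha\sigma_{i_k}N^{k+1}/(1+\alpha\beta)$. Fix $N$ so large that $\sigma_{i_k}d_{k+1}<0$ for all histories and all $k<K$.

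Let $S_\pm$ be the finite set of values $\bar w_{k+1}+\eta d_{k+1}$ with $k<K$ and $\sigma_{i_k}=\pm1$. For small $\eta$, the sets $S_+$ and $S_-$ are disjoint. Indeed, points with different $\bar w$ stay apart, and a point of $S_+$ and a point of $S_-$ with the same $\bar w$ lie on opposite sides of it. Both sets also avoid $\{0,1\}$. Fix such an $\eta$ with $\eta|\xi_0''|\le\frac19$.

*Step 4: the implicit algorithm stalls.* Choose a smooth compactly supported $\vartheta_0$ that equals $\mp\pi/2$ near $S_\pm$ and vanishes near $\{0,1\}$. Set

$$\vartheta(w)=\vartheta_0(w/w_0),\qquad\xi(w)=\eta w_0^2\,\xi_0(w/w_0),$$

with $w_0$ so large that (A.12) holds. Let $w_k=w_0(\bar w_k+\eta d_k)$. All $\theta_i'$ vanish at these points, and $\theta_{i_k}(w_{k+1})=0$ for $k<K$.

It follows that, from any starting point $(u_0,w_0)$, equation (4.1) is solved up to time $K$ by these $w_k$ together with

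$$y_{k+1}=y_k+\alpha\,(e_k)_1 .$$

By uniqueness, these are the iterates. Since $\mathsf E_ke_k=0$, Jensen's inequality gives $\mathsf EV_k\ge\omega^*(y_0)$. Choose $y_0\ge2$ so large that $\omega^*(y_0)\ge(1-\varepsilon)V_0$.

*Step 5: the explicit algorithm converges.* For Bregman SGD, use Proposition 4.2. For the other two algorithms, let $q$ be either coordinate $y$ or $w$ of $\nabla h$, and let $\partial$ be the corresponding partial derivative $\partial_u$ or $\partial_w$. Then

$$|\partial f_i|\le|q|,\qquad q\,\partial F\ge q^2/2 .$$

For $q=w$, the first bound follows from $\partial_wf_i(u,0)=0$ and $0\le\partial_{ww}f_i\le1$. With $H_k=\frac1n\sum_iq(a_i^k)^2$, we obtain

$$\mathsf E_kq_{k+1}^2\le(1-\alpha+2\alpha^2)q_k^2+2\alpha^2H_k,\qquad\mathsf E_kH_{k+1}=(1-p)H_k+pq_k^2 .$$

For $\alpha\le1/12$, the quantity $q_k^2+4\alpha^2H_k/p$ therefore contracts in expectation by the factor $\varrho=1-\frac12\min\{\alpha,p\}$. So $\mathsf Eq_k^2\le B\varrho^kq_0^2$, where $B=1+4\alpha^2/p$. Since $\omega^*(y)\le|y|$ and $y_0\le2\omega^*(y_0)$,

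$$\mathsf EV_k\le\sqrt{B\varrho^k}\,y_0+B\varrho^k\frac{w_0^2}2\le2B\varrho^{k/2}V_0 .$$

The claim follows from $2B\le3/p$ and $\sqrt\varrho\le1-\frac14\min\{\alpha,p\}$. ∎

## References

1. J. M. Aguirre and D. M. Ostrovskii. Entropy-smooth convex optimization cannot be accelerated. arXiv:2607.27476, 2026.
2. H. Asi and J. C. Duchi. Stochastic (approximate) proximal point methods: convergence, optimality, and adaptivity. *SIAM J. Optim.* 29(3), 2019.
3. H. H. Bauschke, J. Bolte and M. Teboulle. A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. *Math. Oper. Res.* 42(2), 2017.
4. G. Chen and M. Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM J. Optim.* 3(3), 1993.
5. D. Davis, D. Drusvyatskiy and K. J. MacPhee. Stochastic model-based minimization under high-order growth. arXiv:1807.00255, 2018.
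6. R.-A. Dragomir, M. Even and H. Hendrikx. Fast stochastic Bregman gradient methods: sharp analysis and variance reduction. *ICML*, 2021.
7. V. Kostic and S. Salzo. The method of Bregman projections in deterministic and stochastic convex feasibility problems. arXiv:2101.01704, 2021.
8. H. Lu, R. M. Freund and Y. Nesterov. Relatively smooth convex optimization by first-order methods, and applications. *SIAM J. Optim.* 28(1), 2018.
9. A. Patrascu. New nonasymptotic convergence rates of stochastic proximal point algorithm for convex optimization problems. arXiv:1901.08663, 2019.
10. G. Peyré and M. Cuturi. Computational optimal transport. *Found. Trends Mach. Learn.* 11(5–6), 2019.
11. F. Schaipp, R. M. Gower and A. Taylor. Step-size stability in stochastic optimization: a theoretical perspective. arXiv:2602.09842, 2026.
12. S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan. Stochastic convex optimization. *COLT*, 2009.
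13. C. Traoré and P. Ochs. Bregman stochastic proximal point algorithm with variance reduction. arXiv:2510.16655, 2025.
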